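# Varying Coefficient Tensor Regression in Arbitrary Dimension: A Sharp Threshold for the Oracle Limit Law and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The existing theory of varying coefficient tensor regression assumes that a fixed number of CP scores represent the tensor covariate exactly. We remove both assumptions, without imposing sparsity or low rank on the coefficient tensor. A cross-fitted weighting estimator retains the bias, variance and normal limit of the fixed-dimensional theory with $o(n)$ scores, whereas local linear fitting with bandwidth $h$ allows only $O(nh)$. For Gaussian tensors of any dimension and any unknown covariance, we find an explicit function $\delta$ of the sample eigenvalues that measures the cost of dimension. We work conditionally on the Gram matrix, under a mild bound on the signal-to-noise ratio. At the optimal bandwidth, the limit law is attainable if and only if $\delta/\sigma\to0$, where $\sigma^2$ is the error variance. The minimax risk of every linear functional has the same order as in a white noise model with variance $\sigma^2+\delta^2$, with no logarithmic gap.

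**Keywords:** Asymptotic normality, High dimensionality, Minimax risk, Tensor decomposition, Varying-coefficient model

**Mathematics Subject Classification (2020):** 62G08, 62G20, 62C20

## 1 Introduction

Images and other array-valued covariates usually have far more entries than there are subjects. Tensor regression deals with this by decomposing either the coefficient (Zhou et al., 2013) or the covariate (Miranda et al., 2018). The paper *Varying Coefficient Tensor Regression*, cited below as VCTR, takes the second route and lets the coefficient depend on an index such as age. It cuts the covariate into $S$ blocks and keeps $R$ CP scores from each. Its Theorem 1 shows that the local linear estimator of the $RS$ coefficient functions is asymptotically normal at rate $\sqrt{nh}$, with explicit bias and variance. We call this conclusion the *oracle limit law*.

That theorem holds $RS$ fixed and omits the CP residual from the regression. The estimator also has an intrinsic limit. With a compactly supported kernel, it fits more than $2RS$ parameters to about $nh$ observations, so at $h\asymp n^{-1/5}$ it is undefined once $RS\gg n^{4/5}$.

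Work on high-dimensional varying coefficient models mostly relies on sparsity. Klopp and Pensky (2015) obtained minimax rates in integrated loss, and Chen and He (2018) and Dai and Kolar (2021) developed pointwise inference. Wu et al. (2010) studied varying coefficients for functional covariates. For dense but constant coefficients, linear functionals are treated by Bradic et al. (2022) and Lu (2026).

The closest work is Mou et al. (2022), on weighted averages of a regression function when the sampling density is known. They bound the risk of a two-stage estimator by the efficient variance plus a pilot error. They also show, through local minimax bounds with unspecified constants, that an excess term is unavoidable for rich function classes. For the varying coefficient model we compute this excess in closed form, for every spectrum and with an unknown density, and we determine exactly when it is negligible.

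Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the sample second moment matrix of the vectorized covariates. For coefficients of smoothness $\alpha$ and size $L$, put

$$
\gamma=\frac1{2\alpha+1},\qquad \Gamma=\sum_{j=1}^n\Big(\frac{\lambda_j}{j}\Big)^{\gamma},\qquad \delta^2=\frac{L^2\,\Gamma^{2\alpha+1}}{n^{2\alpha}},\qquad \tau^2=\sigma^2+\delta^2. \tag{1}
$$

Theorem 1 proves the oracle limit law for arbitrary tensors and any CP algorithm, given a bounded signal-to-noise ratio and a condition that can be computed from the covariates. Theorem 2 shows that, for Gaussian tensors, $\delta/\sigma\to0$ is necessary and sufficient. With Gaussian scores in the reduced model of VCTR, $\alpha=2$, fixed $L$ and $h\asymp n^{-1/5}$, this condition is exactly $RS=o(n)$. Theorem 3 gives the minimax rate of every linear functional on both sides of the threshold.

Several ingredients are borrowed. The estimator has the augmented inverse probability form of Robins et al. (1994), which Kennedy et al. (2017) used for a continuous treatment and Hirshberg and Wager (2021) combined with minimax weights. We cross-fit it as in Chernozhukov et al. (2018). That a merely consistent pilot can give efficiency is known from Wager et al. (2016) and Mou et al. (2022). The use of a modulus of continuity follows Donoho (1994), and our multistage pilot is related to the multilevel approximation of Krieg (2019). The main new steps are a pilot that attains the level $\delta^2$ for every spectrum and an interpolation argument showing that this level cannot be lowered.

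Section 2 describes the model and the estimator, and Section 3 constructs the pilots. Section 4 states the theory. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector or array and for the operator norm of a matrix. For a positive semidefinite $\mathbf G$, let $\|\mathbf a\|_{\mathbf G}^2=\mathbf a^\top\mathbf G\mathbf a$ and $\|\theta\|_{2,\mathbf G}^2=\int_0^1\|\theta(t)\|_{\mathbf G}^2dt$. Generic constants $C,c>0$ never depend on $n$, the dimensions, the spectrum, $L$ or $\sigma$. We assume $n\ge8$.

Fix $\alpha>0$. The Hölder–Zygmund ball $\Theta(L)$ consists of the curves $\theta:[0,1]\to\mathbb R^P$ with the following two properties. First, $\sup_t\|\theta(t)\|\le L$. Second, on each interval $I$, the curve is uniformly within $L|I|^\alpha$ of a polynomial of degree at most $\lfloor\alpha\rfloor$. This ball is convex and symmetric. It contains every curve whose derivatives of orders $0,\dots,\lceil\alpha\rceil$ have norm at most $L$.

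Let $\Pi_k$ be the $L_2$ projection onto piecewise polynomials of degree $\lfloor\alpha\rfloor$ on $k$ equal cells, with kernel $\Pi_k(t,t')$, and let $\Pi_0=0$. The kernel is bounded by $Ck$, vanishes outside the cell of $t$, and reproduces polynomials. Hence, for $\theta\in\Theta(L)$ and all $t$,

$$
\int\Pi_k(t,t')^2dt'\le Ck,\qquad \|\Pi_k\theta(t)-\theta(t)\|\le CL(1+k)^{-\alpha}. \tag{2}
$$

### 2.2 The tensor model without low-rank approximation

We work with the unreduced model of VCTR,

$$
y_i=\langle\mathcal X_i,\mathcal A(t_i)\rangle+\mathbf z_i^\top\boldsymbol\beta+\epsilon_i=\mathbf x_i^\top\theta(t_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{3}
$$

Here $\mathbf x_i$ stacks $\mathrm{vec}(\mathcal X_i)$ and $\mathbf z_i\in\mathbb R^{p_0}$, and $\theta(t)$ stacks $\mathrm{vec}(\mathcal A(t))$ and $\boldsymbol\beta$. The dimension $P$ is arbitrary. Let $\mathbf X$ have rows $\mathbf x_i^\top$, and let the Gram matrix $\mathbf G=\mathbf X^\top\mathbf X/n\neq0$ have eigenpairs $(\lambda_j,\mathbf v_j)$. We set $\lambda_j=0$ for $j>P$.

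Let $\mathcal U_r^{(s)}$ be the $r$-th CP component of block $s$, and let $\mathbf u_{rs}\in\mathbb R^P$ be its vectorization, padded with zeros. The coefficient functions of VCTR are

$$
a_{rs}(t)=\langle\mathcal U_r^{(s)},\mathcal A^{(s)}(t)\rangle=\mathbf u_{rs}^\top\theta(t).
$$

We use the decomposition only to define this target. The *reduced model* analyzed in VCTR is the special case of (3) in which $\mathbf x_i$ consists of the $RS$ scores and $\mathbf z_i$, and $\mathbf u_{rs}$ is a coordinate vector.

### 2.3 Estimating the coefficient functions

For a set $B$ of $m\ge2$ subjects, let $\hat f_B$ be the histogram density estimate of $\{t_i:i\in B\}$ with $\lceil\sqrt m\rceil$ equal bins. Given weight functions $w_i\in L_2[0,1]$ and a pilot curve $\tilde\theta$, define

$$
T_B(w;\tilde\theta)=\sum_{i\in B}\Big[\frac{w_i(t_i)}{\hat f_B(t_i)}\{y_i-\mathbf x_i^\top\tilde\theta(t_i)\}+\int_0^1w_i(t)\,\mathbf x_i^\top\tilde\theta(t)\,dt\Big].
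$$

Split the subjects at random into halves $H_1$ and $H_2$. Compute a pilot $\tilde\theta_{H}$ from each half $H$, using also $\mathbf G$, and set

$$
T(w)=T_{H_1}(w;\tilde\theta_{H_2})+T_{H_2}(w;\tilde\theta_{H_1}). \tag{4}
$$

To estimate $a_{rs}(t_0)$, take $w_i(t)=c_iK_h(t-t_0)$, where $K_h=K(\cdot/h)/h$ and $\mathbf c\in\mathbb R^n\setminus\{0\}$ is chosen so that $\mathbf X^\top\mathbf c$ is close to $\mathbf u_{rs}$. If $\mathbf G$ is invertible, $\mathbf c=\mathbf X\mathbf G^{-1}\mathbf u_{rs}/n$ gives equality. Otherwise a ridge term may be added to $\mathbf G$. The centering and variance associated with these weights are

$$
\varphi_h(\theta)=\int K_h(t-t_0)\,\mathbf c^\top\mathbf X\theta(t)\,dt,\qquad s_n^2=\frac{\sigma^2\nu_0\|\mathbf c\|^2}{hf(t_0)}, \tag{5}
$$

where $\nu_0=\int K^2$ and $f$ is the density of the index. The weights $\mathbf c$ balance the covariates over all $n$ subjects, so no local Gram matrix is inverted.

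## 3 Pilot estimation

The quality of a pilot is measured by $\rho(\tilde\theta)=\sup_{\theta\in\Theta(L)}\sup_t\mathrm E\|\tilde\theta(t)-\theta(t)\|_{\mathbf G}^2$.

### 3.1 A ridge pilot

Let $\varrho_n=\max_i\|\mathbf x_i\|^2/(n\lambda_1)\le1$ and $k=\lceil\varrho_n^{-1/3}\rceil$. For a half $H$, set

$$
\tilde\theta_H(t)=(\mathbf G+\lambda_1\varrho_n^{1/3}\mathbf I)^{-1}\frac1{|H|}\sum_{i\in H}\frac{\Pi_k(t,t_i)}{\hat f_H(t_i)}\,\mathbf x_iy_i. \tag{6}
$$

### 3.2 A multistage pilot

To reach the level $\delta^2$, each principal direction needs its own resolution. For integers $0\le\ell\le\log_2n$, put $b_\ell=n(\lambda_{2^\ell}/2^\ell)^\gamma/\Gamma$. Then

$$
L^2\lambda_{2^\ell}=\frac{\delta^22^\ell b_\ell^{2\alpha+1}}n,\quad b_{\ell+1}\le2^{-\gamma}b_\ell,\quad n\le\sum_\ell2^\ell b_\ell\le2n,\quad L^2\lambda_j\le\delta^2\Big(\frac nj\Big)^{2\alpha}. \tag{7}
$$

The first two relations follow from the definitions. The third is Cauchy condensation, and the fourth follows from $\Gamma\ge j(\lambda_j/j)^\gamma$.

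**Algorithm 1** (Multistage pilot)

*Input:* a half $H$ and a number $\eta\in(0,1]$.

1. Let $m_g=\lfloor n2^{-g-1}\rfloor$, and let $g^*$ be the largest $g$ with $m_g\ge2$. Without looking at the data, choose disjoint sets $B_1,\dots,B_{g^*}\subset H$ of sizes $m_1,\dots,m_{g^*}$. Set $\tilde\theta_{g^*+1}=0$.
2. For $g=g^*,\dots,1$, write $B=B_g$ and do the following.
   - Compute the ordered eigenpairs $(\lambda_j',\mathbf v_j')$ of $\mathbf G_B=m_g^{-1}\sum_{i\in B}\mathbf x_i\mathbf x_i^\top$.
   - Set $\zeta_B=\max\{0,\lambda_{\max}(\mathbf G-18\mathbf G_B)\}$ and $k_\ell=\lfloor\eta8^{-g}b_\ell\rfloor$.
   - With $\ell(j)=\lfloor\log_2j\rfloor$, set
$$
\tilde\theta_g(t)=\sum_{j:\lambda_j'>\zeta_B}T_B(w^{j,t};\tilde\theta_{g+1})\,\mathbf v_j',\qquad w_i^{j,t}(t')=\frac{\mathbf x_i^\top\mathbf v_j'}{m_g\lambda_j'}\,\Pi_{k_{\ell(j)}}(t,t').
$$

*Output:* $\tilde\theta_H=\tilde\theta_1$.

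**Remark 1** The algorithm uses $O(\log n)$ eigendecompositions. With $\eta=1$ it requires neither $L$ nor $\sigma$.

## 4 Asymptotic theory

Everything except $\alpha$, $f$, $K$, $t_0$ and the constant $c_0$ below may vary with $n$. We use the following conditions.

**(C1)** The $t_i$ are i.i.d. with a Lipschitz density $f$ that is bounded away from zero on $[0,1]$. The $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. The covariates, indices and errors are mutually independent.

**(C2)** The kernel $K$ is bounded and supported in $[-1,1]$, with $\nu_0>0$. Moreover $t_0\in(0,1)$, $h\to0$ and $nh\to\infty$.

**(C3)** $\theta\in\Theta(L)$.

**(C4)** (*Arbitrary tensors.*) Probabilities are conditional on $\mathbf X$, and $\mathbf c$ is any function of $\mathbf X$. With $\kappa_n=n\max_ic_i^2/\|\mathbf c\|^2$,
$$
L^2\lambda_1=O(\sigma^2),\qquad \kappa_n\big\{\varrho_n^{\min(1,2\alpha)/3}+(nh)^{-1}\big\}\to0 .
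$$

**(C5)** (*Gaussian tensors.*) The $\mathbf x_i$ are i.i.d. $N(0,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma$ unknown and unrestricted. Probabilities are conditional on $\mathbf G$.

**(C6)** $L^2\lambda_1\le\tau^2n^{2\alpha-c_0}$ for some fixed $c_0>0$.

The independence of index and covariates in (C1) is also assumed in VCTR, and it is essential here. Conditions (C4) and (C5) are alternatives. Condition (C6) is used only for lower bounds. It holds whenever the signal-to-noise ratio $L^2\lambda_1/\sigma^2$ is at most $n^{2\alpha-c_0}$. In the lower bounds $\theta$ ranges over all of $\Theta(L)$, which corresponds to $p_0=0$.

Under (C5) the target may depend on $\mathbf G$. This covers least squares CP components. Indeed, once the subject scores are minimized out, the CP criterion depends on the data only through $\mathbf G$.

### 4.1 The oracle limit law and its threshold

An estimator $T$ *has the oracle limit law* if

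$$
\sup_{\theta\in\Theta(L)}\ \sup_{x\in\mathbb R}\Big|\mathrm P_\theta\Big\{\frac{T-\varphi_h(\theta)}{s_n}\le x\Big\}-\Phi(x)\Big|\to0, \tag{8}
$$

where $\Phi$ is the standard normal distribution function.

**Theorem 1** *Under (C1)–(C4), the estimator (4) with the pilot (6) has the oracle limit law.*

**Theorem 2** *Assume (C1)–(C3) and (C5). Let $\mathbf c=\mathbf X\mathbf w/n$, where $\mathbf w$ is a function of $\mathbf G$. Thus $\mathbf c^\top\mathbf X=\mathbf w^\top\mathbf G$ and $\|\mathbf c\|^2=\|\mathbf w\|_{\mathbf G}^2/n>0$ in (5).*

*(i) If $\delta/\sigma\to0$, the estimator (4) with Algorithm 1 and $\eta=\min\{1,(\delta/\sigma)^{2\gamma}\}$ has the oracle limit law.*

*(ii) Assume also (C6) and*
$$
\sigma^2\|\mathbf w\|^2=O\big(nh^{2\alpha+1}L^2\|\mathbf w\|_{\mathbf G}^2\big). \tag{9}
$$
*If any estimator has the oracle limit law, then $\delta/\sigma\to0$.*

Condition (9) says that $h$ is at least of the order that balances bias and variance. The next corollary translates (8) into a statement about $a_{rs}(t_0)$.

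**Corollary 1** *In Theorem 1 or Theorem 2(i), let $K$ be a symmetric density and $\mu_2=\int t^2K(t)dt$. If $L\|\mathbf X^\top\mathbf c-\mathbf u_{rs}\|+h^3\sup_t|a_{rs}'''(t)|=o(s_n)$, then*
$$
s_n^{-1}\big\{T-a_{rs}(t_0)-\tfrac12\mu_2h^2a_{rs}''(t_0)\big\}\xrightarrow{d}N(0,1).
$$

No accuracy is required of the CP approximation. It enters only through the observable imbalance $\mathbf X^\top\mathbf c-\mathbf u_{rs}$.

To compare with VCTR, take its reduced model with $q=RS+p_0$ bounded covariates, and let $\mathbf c=\mathbf X\mathbf G^{-1}\mathbf u_{rs}/n$. The imbalance is zero and $n\|\mathbf c\|^2=\mathbf u_{rs}^\top\mathbf G^{-1}\mathbf u_{rs}$. For fixed $q$, this converges to the corresponding entry of the matrix $\tilde\Omega_{\mathbf v}^{-1}$ of VCTR, and (C4) holds almost surely. As $T$ is linear in $\mathbf c$, the Cramér–Wold device recovers the limit law (27) of that paper. For growing $q$ with $\lambda_1$, $L$ and $\sigma$ of order one, we have $\varrho_n=O(q/n)$. Thus $q=o(n)$ suffices when $\kappa_n$ is bounded. For Gaussian scores no condition on $\kappa_n$ is needed, and the result has a converse.

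**Corollary 2** *Consider the reduced model under (C1)–(C3), with $q=RS\le n$ and $\mathbf x_i$ i.i.d. $N(0,\boldsymbol\Omega)$. Let the eigenvalues of $\boldsymbol\Omega$ be bounded away from zero and infinity, let $\sigma$ be fixed, and let $\alpha\ge1$ and $1\le L^2\le n$. Read (8) unconditionally, with*
$$
\varphi_h(\theta)=\int K_h(t-t_0)a_{rs}(t)dt,\qquad s_n^2=\frac{\sigma^2\nu_0\,\mathbf u_{rs}^\top\boldsymbol\Omega^{-1}\mathbf u_{rs}}{nhf(t_0)}.
$$
*If $L^2(q/n)^{2\alpha}\to0$, then (8) is attainable without knowing $\boldsymbol\Omega$. If $\liminf nh^{2\alpha+1}L^2>0$, this condition is also necessary, even when $\boldsymbol\Omega$ is known.*

For $\alpha=2$, fixed $L$ and $h\asymp n^{-1/5}$, the threshold is therefore $RS=o(n)$. If only the individual functions $a_{rs}$ and their first three derivatives are uniformly bounded, we may take $\alpha=3$ and $L^2\asymp RS$. Then $RS=o(n^{6/7})$ suffices, which still exceeds $nh$.

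### 4.2 Minimax rates

Let $\varphi$ be a linear functional that is bounded on $\Theta(L)$ and may depend on $\mathbf G$. Examples are $a_{rs}(t_0)$, the mean $\int a_{rs}$, and contrasts between blocks. Define

$$
\omega(\varepsilon)=\sup\{\varphi(\theta):\theta\in\Theta(L),\ \|\theta\|_{2,\mathbf G}\le\varepsilon\},\qquad \mathcal R_n=\inf_T\sup_{\theta\in\Theta(L)}\mathrm E_\theta\{T-\varphi(\theta)\}^2 .
$$

When $\mathbf G^{1/2}\theta$ is observed in Gaussian white noise of level $\varepsilon$, the minimax risk has order $\omega^2(\varepsilon)$ (Donoho, 1994).

**Theorem 3** *Assume (C1), (C3) and (C5).*

*(i) $\mathcal R_n\le C\omega^2(\tau/\sqrt n)$. The bound is attained by (4) with Algorithm 1, $\eta=1$ and suitable weights.*

*(ii) If (C6) holds and $n\ge n_0$, then $\mathcal R_n\ge c\,\omega^2(\tau/\sqrt n)$.*

*The constants $C$, $c$ and $n_0$ depend only on $\alpha$, $f$ and $c_0$.*

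**Corollary 3** *Under the conditions of Theorem 3(ii), let $\varphi(\theta)=\mathbf u^\top\theta(t_0)$. Suppose that $\mathbf u$ is a unit vector spanned by eigenvectors of $\mathbf G$ whose eigenvalues are all of order $\lambda>0$. Then*
$$
\mathcal R_n\asymp L^2\min\Big\{1,\ \frac{\sigma^2+\delta^2}{n\lambda L^2}\Big\}^{2\alpha/(2\alpha+1)}.
$$

There are thus three regimes. If $\delta\ll\sigma$, dimension has no first-order cost. If $\delta\asymp\sigma$, the rate survives but the limit law is lost. If $\delta\gg\sigma$, the rate is governed by $\delta$ and does not depend on the error variance.

**Remark 2** The lower bounds in Theorems 2(ii) and 3(ii) also hold without conditioning, for estimators that know $\boldsymbol\Sigma$. One replaces $\mathbf G$ by $\boldsymbol\Sigma$ in the definitions of $\delta$ and $\omega$, in (C6) and (9), and in the expressions $\mathbf w^\top\mathbf G$ and $\|\mathbf w\|_{\mathbf G}$ that determine (5).

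**Remark 3** Let $e^2$ be the average squared Frobenius norm of the CP residuals, let $q=RS+p_0$, and let $\alpha>1/2$. The fitted part of $\mathbf X$ has rank at most $q$, so Weyl's inequality gives $\lambda_{q+j}\le e^2/j$. Summing in (1) gives
$$
\delta^2\le CL^2\{\lambda_1(q/n)^{2\alpha}+e^2/n\}.
$$
For $L$, $\lambda_1$ and $\sigma$ of order one, Theorem 2(i) therefore allows $q=o(n)$ and $e^2=o(n)$, whatever the size of the tensor.

**Remark 4** Theorem 3 is conditional on $\mathbf G$. It does not determine the unconditional risk when $\boldsymbol\Sigma$ is unknown and $P>n$. That problem is delicate even for constant coefficients (Lu, 2026).

## 5 Appendix: Proof of asymptotic theory

### 5.1 Arbitrary tensors

**Lemma 1** *Assume (C1), and treat $B$, $\mathbf X$, $w$ and $\tilde\theta$ as fixed. Then*
$$
T_B(w;\tilde\theta)-\sum_{i\in B}\int w_i\,\mathbf x_i^\top\theta=N_B+D_B,\qquad N_B=\sum_{i\in B}\frac{w_i(t_i)\epsilon_i}{\hat f_B(t_i)},
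$$
*where*
$$
\mathrm EN_B^2\le C\sigma^2\sum_{i\in B}\int w_i^2,\qquad \mathrm ED_B^2\le C\sum_{i\in B}\int w_i^2\{\mathbf x_i^\top(\tilde\theta-\theta)\}^2 .
$$

**Proof of Lemma 1:** Let $m=|B|$ and $J=\lceil\sqrt m\rceil$. For a bin $I$, let $n_I$ be its count and $p_I\ge c/J$ its probability. Since $n_I$ is binomial,
$$
\mathrm E\{n_I^{-1}1(n_I>0)\}\le2\mathrm E(n_I+1)^{-1}\le2/(mp_I).
$$
Take functions $g_i\in L_2$, and put $F=\sum_ig_i$ and $Q=\sum_ig_i^2$, so that $F^2\le mQ$.

Given the unordered indices, $\hat f_B$ is fixed and the indices are assigned to subjects by a uniform permutation. The conditional mean of $\sum_ig_i(t_i)^2/\hat f_B(t_i)^2$ is therefore $V=m^{-1}\sum_iQ(t_i)/\hat f_B(t_i)^2$. Conditioning on the counts,
$$
\mathrm EV\le\frac m{J^2}\sum_I\frac2{mp_I}\cdot\frac1{p_I}\int_IQf\le C\int Q .
$$
The choice $g_i=w_i$ gives the bound on $N_B$.

Now take $g_i=w_i\mathbf x_i^\top(\theta-\tilde\theta)$, so that $D_B=\sum_ig_i(t_i)/\hat f_B(t_i)-\int F$. For a uniform permutation $\pi$, the variance of $\sum_ia_{i\pi(i)}$ is at most $(m-1)^{-1}\sum_{i,k}a_{ik}^2$ (Hoeffding, 1951). Hence, given the unordered indices, $D_B$ has variance at most $2V$ and mean
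$$
\bar D=\frac1J\sum_{I:n_I>0}\frac1{n_I}\sum_{t_i\in I}F(t_i)-\int F .
$$
The variance of $\bar D$ given the counts has expectation at most
$$
J^{-2}\sum_I\frac2{mp_I^2}\int_IF^2f\le\frac Cm\int F^2 .
$$
Its mean given the counts is
$$
\sum_{n_I>0}\int_IF\Big(\frac f{Jp_I}-1\Big)-\sum_{n_I=0}\int_IF .
$$
On $I$ we have $|f/(Jp_I)-1|\le C/J$, and $\mathrm P(n_I=0)\le e^{-c\sqrt m}$. By Cauchy–Schwarz, the last display has second moment at most $Cm^{-1}\int F^2$. Since $m^{-1}\int F^2\le\int Q$, the lemma follows. ∎

**Lemma 2** *Under (C1), conditionally on $\mathbf X$, the pilot (6) satisfies $\rho\le C(\sigma^2+L^2\lambda_1)\varrho_n^{\min(1,2\alpha)/3}$.*

**Proof of Lemma 2:** Put $r=\lambda_1\varrho_n^{1/3}$, $\mathbf a=\Pi_k\theta(t)$ and $\mathbf g_i=\mathbf G^{1/2}(\mathbf G+r\mathbf I)^{-1}\mathbf x_i$. Then $\|\mathbf a\|\le CL$ and $\|\mathbf g_i\|^2\le n\varrho_n^{2/3}$.

Apply Lemma 1 to each coordinate, with a zero pilot. It shows that $\mathbf G^{1/2}\tilde\theta_H(t)$ differs from $|H|^{-1}\sum_{i\in H}\mathbf g_i\mathbf x_i^\top\mathbf a$ by at most $Ck\varrho_n^{2/3}(\sigma^2+L^2\lambda_1)$ in mean square.

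Since $H$ is a simple random sample, the latter average has mean $\mathbf G^{1/2}(\mathbf G+r\mathbf I)^{-1}\mathbf G\mathbf a$. Its total variance is at most
$$
Cn^{-2}\sum_i\|\mathbf g_i\|^2(\mathbf x_i^\top\mathbf a)^2\le C\varrho_n^{2/3}L^2\lambda_1 .
$$
Finally, $\|r(\mathbf G+r\mathbf I)^{-1}\mathbf a\|_{\mathbf G}^2\le CrL^2$, and $\|\mathbf a-\theta(t)\|_{\mathbf G}^2\le C\lambda_1L^2k^{-2\alpha}$ by (2). Adding the four bounds proves the lemma. ∎

**Proof of Theorem 1:** Apply Lemma 1 to each half, conditionally on the split and the other half. This gives $T-\varphi_h(\theta)=N+D$, with $N=N_{H_1}+N_{H_2}$ and $D=D_{H_1}+D_{H_2}$. Moreover,
$$
\mathrm ED^2\le Cn\max_ic_i^2\,\rho\int K_h^2\le Cs_n^2\kappa_n\rho/\sigma^2=o(s_n^2)
$$
uniformly in $\theta$, by Lemma 2 and (C4).

The term $N$ does not depend on $\theta$. Given the indices and the split, it is centered normal. Bernstein's inequality and a union bound over the bins show that both histograms converge uniformly to $f$ in probability. So the conditional variance of $N$ is $\{1+o_p(1)\}U$, where
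$$
U=\sigma^2\sum_ic_i^2K_h(t_i-t_0)^2/f(t_i)^2 .
$$
We have $\mathrm EU/s_n^2\to1$ and
$$
\frac{\mathrm{Var}(U)}{s_n^4}\le\frac{C\sum_ic_i^4}{h\|\mathbf c\|^4}\le\frac{C\kappa_n}{nh}\to0. \tag{10}
$$
Thus $N/s_n\to N(0,1)$ in distribution, and (8) follows. ∎

### 5.2 Upper bounds for Gaussian tensors

Under (C5), the law of $\mathbf X$ given $\mathbf G$ is invariant under left multiplication by orthogonal matrices. We use two consequences.

First, let $\mathbf Z$ be an $n\times n$ standard Gaussian matrix. Write its Gram–Schmidt factorization as $\mathbf Z=\boldsymbol\Xi\mathbf R$, with $\boldsymbol\Xi^\top\boldsymbol\Xi=n\mathbf I$ and $\mathbf R$ upper triangular. Since $\boldsymbol\Xi/\sqrt n$ is Haar distributed, we may take

$$
\mathbf X=\sum_{j:\lambda_j>0}\sqrt{\lambda_j}\,\boldsymbol\Xi_j\mathbf v_j^\top, \tag{11}
$$

where $\boldsymbol\Xi_j$ is the $j$-th column.

Second, fix a set $B$ of size $m$. Condition on $\mathbf G_B$ and on all data outside $B$, and denote the resulting expectation by $\mathrm E_B$. The vector $(\mathbf x_i^\top\mathbf a)_{i\in B}$ is then uniform on the sphere of radius $\sqrt m\|\mathbf a\|_{\mathbf G_B}$. Its coordinates have fourth moments at most $3\|\mathbf a\|_{\mathbf G_B}^4$. By Cauchy–Schwarz,

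$$
\mathrm E_B\sum_{i\in B}(\mathbf x_i^\top\mathbf a)^2(\mathbf x_i^\top\mathbf b)^2\le3m\|\mathbf a\|_{\mathbf G_B}^2\|\mathbf b\|_{\mathbf G_B}^2 \tag{12}
$$

for all $\mathbf a,\mathbf b$ determined by the conditioning. Also $\mathbf G_B\preceq(n/m)\mathbf G$.

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For an $m\times d$ standard Gaussian matrix with $d\le m$, each of the events $s_{\min}<\sqrt m-\sqrt d-x$ and $s_{\max}>\sqrt m+\sqrt d+x$ has probability at most $e^{-x^2/2}$.

**Lemma 3** *Under (C5), $L^2\mathrm E\zeta_B\le C(n/m)^{2\alpha+1}\delta^2$.*

**Proof of Lemma 3:** Let $d=\min\{\lfloor m/16\rfloor,\operatorname{rank}\mathbf G\}$, and let $\mathbf Z_d$ consist of the first $d$ columns of $\mathbf Z$. Outside an event of probability $2e^{-m/32}$, we have $\|\mathbf Z_d\|\le3\sqrt n/2$, and the rows of $\mathbf Z_d$ in $B$ form a matrix with $s_{\min}\ge\sqrt m/2$.

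The leading $d\times d$ block of $\mathbf R$ has norm $\|\mathbf Z_d\|/\sqrt n$. Hence (11) gives $\|\mathbf a_1\|_{\mathbf G}^2\le9\|\mathbf a_1\|_{\mathbf G_B}^2$ for all $\mathbf a_1$ in the span of $\mathbf v_1,\dots,\mathbf v_d$. (This is trivial if $d=0$.) For $\mathbf a=\mathbf a_1+\mathbf a_2$ with $\mathbf a_2$ orthogonal to that span,
$$
\|\mathbf a\|_{\mathbf G}^2\le18\|\mathbf a\|_{\mathbf G_B}^2+18\|\mathbf a_2\|_{\mathbf G_B}^2+\|\mathbf a_2\|_{\mathbf G}^2\le18\|\mathbf a\|_{\mathbf G_B}^2+19\frac nm\lambda_{d+1}\|\mathbf a\|^2 .
$$
Since $\zeta_B\le\lambda_1$ always, $\mathrm E\zeta_B\le19(n/m)\lambda_{d+1}+2\lambda_1e^{-m/32}$. Either $\lambda_{d+1}=0$ or $d+1>m/16$. The last relation in (7) completes the proof. ∎

**Lemma 4** *Under (C1) and (C5), Algorithm 1 satisfies $\rho\le C(\eta^{-2\alpha}\delta^2+\eta\sigma^2)$.*

**Proof of Lemma 4:** Write $\rho_g=\rho(\tilde\theta_g)$, $B=B_g$ and $m=m_g$, so that $n/m\le2^{g+2}$. By definition $\mathbf G\preceq18\mathbf G_B+\zeta_B\mathbf I$, and $\tilde\theta_g$ vanishes in the directions with $\lambda_j'\le\zeta_B$. Hence
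$$
\|\tilde\theta_g(t)-\theta(t)\|_{\mathbf G}^2\le19\zeta_BL^2+38I_1+38I_2,
$$
where, with sums over $\{j:\lambda_j'>\zeta_B\}$,
$$
I_1=\sum_j\lambda_j'\big[\mathbf v_j'^\top\{\Pi_{k_{\ell(j)}}\theta(t)-\theta(t)\}\big]^2,\qquad I_2=\sum_j\lambda_j'\big[\mathbf v_j'^\top\{\tilde\theta_g(t)-\Pi_{k_{\ell(j)}}\theta(t)\}\big]^2 .
$$

For $I_1$, group the indices by $\ell(j)$ and use $\lambda_j'\le(n/m)\lambda_j$. By (2) and (7),
$$
I_1\le C2^g\sum_{\ell:b_\ell>0}L^2\lambda_{2^\ell}(\eta8^{-g}b_\ell)^{-2\alpha}\le C2^{(6\alpha+1)g}\eta^{-2\alpha}\delta^2 .
$$

For $I_2$, the eigenvector equation gives $\sum_{i\in B}\int w_i^{j,t}\mathbf x_i^\top\theta=\mathbf v_j'^\top\Pi_{k_{\ell(j)}}\theta(t)$. The curve $\tilde\theta_{g+1}$ depends only on $\mathbf G$ and on data outside $B$. By Lemma 1 and (12), the $\mathrm E_B$-expectation of the $j$-th term of $I_2$ is at most
$$
\frac Cm\int\Pi_{k_{\ell(j)}}(t,t')^2\Big\{\sigma^2+\frac nm\|\tilde\theta_{g+1}(t')-\theta(t')\|_{\mathbf G}^2\Big\}dt' .
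$$
Sum this over all $j\le n$ and take expectations. The $k_\ell$ are fixed given $\mathbf G$, and $\sum_\ell2^\ell k_\ell\le2\eta8^{-g}n$. So (2) gives $\mathrm EI_2\le C\eta2^{-g}(\sigma^2+\rho_{g+1})$.

Put $A=\eta^{-2\alpha}\delta^2+\eta\sigma^2$. Together with Lemma 3, these bounds give
$$
\rho_g\le C2^{(6\alpha+1)g}A+C2^{-g}\rho_{g+1}.
$$
Since $n<2^{g^*+3}$, we also have $\rho_{g^*+1}\le L^2\lambda_1\le\delta^2n^{2\alpha}\le C2^{(6\alpha+1)(g^*+1)}A$. Iterating,
$$
\rho_1\le A\sum_{g\ge1}C^g2^{(6\alpha+1)g}2^{-g(g-1)/2},
$$
and the series converges. ∎

Now take weights $w_i(t)=\mathbf x_i^\top\mathbf w(t)/n$, where the curve $\mathbf w$ depends only on $\mathbf G$. Apply Lemma 1 and (12) to each half. This gives $T(w)-\int\mathbf w^\top\mathbf G\theta=N+D$, with

$$
\mathrm EN^2\le C\sigma^2\|\mathbf w\|_{2,\mathbf G}^2/n,\qquad \mathrm ED^2\le C\rho\,\|\mathbf w\|_{2,\mathbf G}^2/n. \tag{13}
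$$

**Proof of Theorem 2(i):** Lemma 4 gives $\rho/\sigma^2\le C(\delta/\sigma)^{2\gamma}\to0$. With $\mathbf w(t)=K_h(t-t_0)\mathbf w$, (13) gives $\mathrm ED^2=o(s_n^2)$ uniformly in $\theta$. By (12) for the whole sample, $\mathrm E\sum_ic_i^4\le3\|\mathbf c\|^4/n$. So the middle term of (10) tends to zero in probability, and $N$ is handled as in Theorem 1. ∎

**Proof of Theorem 3(i):** Let $\varepsilon=\tau/\sqrt n$, and let $\|\cdot\|_\Theta$ be the gauge of $\Theta(L)$ on its linear span. By the definition of $\omega$,
$$
|\varphi(\theta)|\le\omega(\varepsilon)\{\|\theta\|_\Theta+\|\theta\|_{2,\mathbf G}/\varepsilon\}.
$$
Regard $\varphi$ as a functional on the pairs $(\theta,\theta)$. By the Hahn–Banach theorem, it extends to pairs $(\theta_1,\theta_2)$ with $\theta_2\in L_2$, subject to the bound $\omega(\varepsilon)\{\|\theta_1\|_\Theta+\|\theta_2\|_{2,\mathbf G}/\varepsilon\}$. The Riesz theorem, applied to the second coordinate, gives a curve $\mathbf w$ such that
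$$
\|\mathbf w\|_{2,\mathbf G}\le\frac{\omega(\varepsilon)}\varepsilon,\qquad\sup_{\theta\in\Theta(L)}\Big|\varphi(\theta)-\int\mathbf w^\top\mathbf G\theta\Big|\le\omega(\varepsilon).
$$
Lemma 4 with $\eta=1$ gives $\rho\le C\tau^2$. The claim now follows from (13). ∎

### 5.3 Lower bounds

We construct a family of nuisance curves that can reproduce any signal at the design points. Fix a smooth function $\psi$ supported in $[0,1]$, with $\int\psi=0$ and $|\psi|\ge1$ on a closed interval of length $1/3$. For a large constant $M$, redefine $k_\ell=Mb_\ell$, and let
$$
\mathcal L=\{\ell:3\le\ell\le\log_2n,\ k_\ell\ge1\},\qquad\psi_{\ell m}(t)=\sqrt{k_\ell}\,\psi(k_\ell t-m/3).
$$
In this subsection $m$ runs over the integers for which the support of $\psi_{\ell m}$ meets $[0,1]$. For an array $\xi=(\xi_{\ell mj})$, put
$$
\theta_\xi(t)=\sum_{\ell\in\mathcal L}\sum_m\sum_{j\le2^\ell}\xi_{\ell mj}\,\psi_{\ell m}(t)\,\lambda_j^{-1/2}\mathbf v_j .
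$$
All eigenvalues in this sum are positive, because $b_\ell>0$ for $\ell\in\mathcal L$.

**Lemma 5** *Assume (C1), (C5), (C6), and $\delta\ge c_1\sigma$ for a fixed $c_1>0$. There are constants $C_1$ and $c$, independent of $M$, such that the following hold for every sufficiently large fixed $M$, with $\Delta=cM^{-\alpha-1/2}\delta/\sqrt n$.*

*(a) $\|\theta_\xi\|_{2,\mathbf G}^2\le C_1\|\xi\|^2$.*

*(b) $\theta_\xi\in\Theta\big(L\|\xi\|_\infty/(2\Delta)\big)$.*

*(c) There is an event $\mathcal E$, determined by $\mathbf Z$ and the indices, whose probability tends to one at a rate depending only on $\alpha,f,c_0,c_1,M$. On $\mathcal E$ there is a linear map $\boldsymbol\mu\mapsto\xi(\boldsymbol\mu)$ on $\mathbb R^n$ with*
$$
\mathbf x_i^\top\theta_{\xi(\boldsymbol\mu)}(t_i)=\mu_i\ \text{ for all }i,\qquad\|\xi(\boldsymbol\mu)\|^2\le\frac{C_1\|\boldsymbol\mu\|^2}{Mn}.
$$

**Proof of Lemma 5:** (a) The $\mathbf G$-norm separates over $j$, so fix $j$. Let $F_\ell=\sum_m\xi_{\ell mj}\psi_{\ell m}$ and $e_\ell^2=\sum_m\xi_{\ell mj}^2$. The supports within a level have bounded overlap. Hence, in $L_2(\mathbb R)$, $\|F_\ell'\|\le Ck_\ell e_\ell$. Since $\int\psi=0$, the function $F_\ell$ has a compactly supported primitive of norm at most $Ce_\ell/k_\ell$. For $\ell\le\ell'$, integration by parts and (7) give
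$$
\Big|\int F_\ell F_{\ell'}\Big|\le C\frac{k_{\ell'}}{k_\ell}e_\ell e_{\ell'}\le C2^{-\gamma(\ell'-\ell)}e_\ell e_{\ell'} .
$$
Summing over $\ell$, $\ell'$ and $j$ proves (a).

(b) Let $g_\ell$ be the part of $\theta_\xi$ at level $\ell$, and let $p=\lfloor\alpha\rfloor+1$. By (7), $(2^\ell/\lambda_{2^\ell})^{1/2}=L\sqrt n\,\delta^{-1}b_\ell^{-\alpha-1/2}$. Hence
$$
\sup_t\|g_\ell^{(r)}(t)\|\le Ak_\ell^{r-\alpha}\quad(r=0,p),\qquad A=C\|\xi\|_\infty L\sqrt nM^{\alpha+1/2}/\delta .
$$
On an interval $I$, approximate $g_\ell$ by zero if $k_\ell|I|\ge1$, and by a Taylor polynomial of degree $p-1$ otherwise. The total error is at most
$$
A\sum_{k_\ell|I|\ge1}k_\ell^{-\alpha}+A|I|^p\sum_{k_\ell|I|<1}k_\ell^{p-\alpha}\le CA|I|^\alpha,
$$
since the $k_\ell$ decrease at least geometrically. Likewise $\sup_t\|\theta_\xi(t)\|\le CA$. Taking $c$ small proves (b).

(c) By (7) and (C6), $k_0=O(n^{1-c_0\gamma})$. The levels outside $\mathcal L$ contribute at most $2n+7k_0$ to $\sum_\ell2^\ell k_\ell$. For $M\ge8$ and large $n$, it follows that
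$$
Mn/2\le\sum_{\ell\in\mathcal L}2^\ell k_\ell\le2Mn .
$$

Let $\mathbf W$ have $n$ rows and entries $Z_{ij}\psi_{\ell m}(t_i)$. Its columns are indexed by the triples $(\ell,m,j)$ with $\ell\in\mathcal L$, $2^{\ell-1}<j\le2^\ell$ and $m\equiv j\pmod3$. For each $j$, the corresponding bumps are nonzero on disjoint sets. Each $Z_{ij}$ thus appears in at most one nonzero entry. Given the indices, the entries of $\mathbf W$ are therefore independent centered Gaussians. Their variances have three properties.

- Each variance is at most $Ck_0$.
- Each row sum lies in $[Mn/16,CMn]$. For the lower bound, at every $t$ and $\ell$ some $m$ has $\psi_{\ell m}(t)^2\ge k_\ell$, and at least $2^{\ell-3}$ admissible $j$ are congruent to that $m$.
- With probability tending to one, every column sum is at most $Cn$. Indeed, there are $O(k_0)$ bumps. By Chernoff's bound, the support of $\psi_{\ell m}$ contains more than $2\|f\|_\infty n/k_\ell$ indices with probability at most $e^{-cn/k_0}$.

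Condition on indices for which the third property holds. We use Theorem 2.1 of Cai et al. (2022). For a matrix with $n$ rows and independent centered Gaussian entries, it gives
$$
\mathrm E\|\mathbf W\mathbf W^\top-\mathrm E\mathbf W\mathbf W^\top\|\le C\{\sigma_R\sigma_C+\sigma_C^2+\sigma_R\sigma_*\sqrt{\log n}+\sigma_*^2\log n\},
$$
where $\sigma_R^2$, $\sigma_C^2$ and $\sigma_*^2$ are the largest row sum, column sum and entry of the matrix of variances. Here the bound is at most $C\sqrt M\,n$ for large $n$, with $C$ independent of $M$.

On the other hand, $\mathrm E\mathbf W\mathbf W^\top\succeq(Mn/16)\mathbf I$. For large $M$, Markov's inequality shows that the median of $\lambda_{\min}^{1/2}(\mathbf W\mathbf W^\top)$ is at least $(Mn/32)^{1/2}$. This variable is a $C\sqrt{k_0}$-Lipschitz function of $\mathbf Z$. By Gaussian concentration, the event
$$
\mathcal E=\{\lambda_{\min}(\mathbf W\mathbf W^\top)\ge Mn/128,\ \|\mathbf Z\|\le3\sqrt n\}
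$$
has probability tending to one.

On $\mathcal E$, let $\mathbf a=\mathbf W^\top(\mathbf W\mathbf W^\top)^{-1}\boldsymbol\mu$, so that $\|\mathbf a\|^2\le128\|\boldsymbol\mu\|^2/(Mn)$. For each $(\ell,m)$, pad $(a_{\ell mj})_j$ with zeros to a vector $\mathbf a_{\ell m}\in\mathbb R^n$, and set $\xi_{\ell m\cdot}=\mathbf R\mathbf a_{\ell m}$. This vector is supported on $j\le2^\ell$, because $\mathbf R$ is upper triangular. Also $\|\xi\|\le3\|\mathbf a\|$. By (11),
$$
\mathbf x_i^\top\theta_\xi(t_i)=\sum_{\ell,m}\psi_{\ell m}(t_i)(\boldsymbol\Xi\mathbf R\mathbf a_{\ell m})_i=(\mathbf W\mathbf a)_i=\mu_i .\qquad∎
$$

In the next two proofs, the *design* means $(\mathbf X,\mathbf Z,t_1,\dots,t_n)$. The array $\xi$ is drawn independently of the design from the density
$$
p(\xi)=\prod_{\ell,m,j}\Delta^{-1}\cos^2\Big(\frac{\pi\xi_{\ell mj}}{2\Delta}\Big)1\{|\xi_{\ell mj}|\le\Delta\}.
$$
Its Fisher information is $(\pi/\Delta)^2\mathbf I$, and $\theta_\xi\in\Theta(L/2)$ by Lemma 5(b). For a curve $\theta_0$, write $\mu_i=\mathbf x_i^\top\theta_0(t_i)$ and, on $\mathcal E$, $\xi^\circ=\xi(\boldsymbol\mu)$. Note that $\mathrm E\|\boldsymbol\mu\|^2=n\int\|\theta_0\|_{\mathbf G}^2f$.

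**Proof of Theorem 3(ii):** We use $\omega(a\varepsilon)\ge a\omega(\varepsilon)$ for $0<a\le1$.

Suppose first that $\delta\le\sigma$. Take any $\theta_0\in\Theta(L)$ with $\|\theta_0\|_{2,\mathbf G}\le\sigma/\sqrt n$. By Jensen's inequality, the laws under $\theta_0$ and $-\theta_0$ have Hellinger affinity
$$
\mathrm E\exp\{-\|\boldsymbol\mu\|^2/(2\sigma^2)\}\ge e^{-\|f\|_\infty/2}.
$$
Le Cam's two-point bound gives $\mathcal R_n\ge c\,\omega^2(\sigma/\sqrt n)$, which suffices because $\tau\le\sqrt2\sigma$.

Now let $\delta>\sigma$, and put $\varepsilon=c_2\delta/\sqrt n$ with $c_2\le1$. Choose $\theta_0\in\Theta(L/2)$ with $\|\theta_0\|_{2,\mathbf G}\le\varepsilon/2$ and $\varphi(\theta_0)\ge\omega(\varepsilon)/4$. For large $n$, with probability at least $1/2$, the event $\mathcal E$ occurs and $\|\boldsymbol\mu\|^2\le\|f\|_\infty n\varepsilon^2$. For such a design, $\|\xi^\circ\|^2\le C_1\|f\|_\infty\varepsilon^2/M$.

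Take $M$ so large that Lemma 5(a) gives $\|\theta_{\xi^\circ}\|_{2,\mathbf G}\le\varepsilon/8$. Then take $c_2$ so small that $\|\xi^\circ\|\le\Delta/4$, which gives $\theta_{\xi^\circ}\in\Theta(L/8)$. It follows that $|\varphi(\theta_{\xi^\circ})|\le\omega(\varepsilon)/8$, and hence
$$
\varphi(\theta_0-\theta_{\xi^\circ})\ge\omega(\varepsilon)/8 .
$$

Consider the two priors $\theta=\theta_\xi$ and $\theta=\theta_0+\theta_\xi$, both supported in $\Theta(L)$. Given such a design, the curves $\theta_\xi$ and $\theta_0+\theta_{\xi-\xi^\circ}$ induce the same law of the responses. Their values under $\varphi$ differ by at least $\omega(\varepsilon)/8$. Moreover,
$$
\int\min\{p(\xi),p(\xi-\xi^\circ)\}d\xi\ge1-\frac12\int|\xi^\circ\cdot\nabla p|\ge1-\frac{\pi\|\xi^\circ\|}{2\Delta}\ge\frac12 .
$$
The two Bayes risks of any estimator therefore sum to at least $\frac12\cdot\frac12\cdot\frac12\{\omega(\varepsilon)/8\}^2$. Since $\varepsilon\ge c_2\tau/\sqrt{2n}$, the proof is complete. ∎

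**Proof of Theorem 2(ii):** Suppose that $T$ satisfies (8) and that $\delta\ge c_1\sigma$ along a subsequence. We adapt the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

Let $\tilde K$ be smooth and supported in $[-1,1]$, with $\int\tilde K^2=1$. Put $r=\nu_0^{-1/2}\int K\tilde K$, which can be made arbitrarily close to one. Define
$$
\theta_0(t)=\frac{\sigma\,\tilde K\{(t-t_0)/h\}}{\|\mathbf w\|_{\mathbf G}\sqrt{nhf(t_0)}}\,\mathbf w .
$$
Then $\varphi_h(\theta_0)=rs_n$ and $\mathrm E\|\boldsymbol\mu\|^2/\sigma^2\to1$. By (9), the amplitude of $\theta_0$ is $O(Lh^\alpha)$. The argument for Lemma 5(b), with a single level, gives a fixed $\vartheta_0>0$ such that $\vartheta_0\theta_0\in\Theta(L/2)$.

By Cauchy–Schwarz and Lemma 5, on $\mathcal E$,
$$
\frac{|\varphi_h(\theta_{\xi^\circ})|}{s_n}\le\frac{\sqrt{nf(t_0)}}\sigma\|\theta_{\xi^\circ}\|_{2,\mathbf G}\le C_1\sqrt{\frac{f(t_0)}M}\,\frac{\|\boldsymbol\mu\|}\sigma .
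$$
Fix $M$ so large that $C_1\sqrt{f(t_0)/M}\le1/4$.

Let $\chi$ be smooth and bounded, with $0\le\chi'\le1$. For $0\le\vartheta\le\vartheta_0$, generate the data from $\theta=\vartheta\theta_0+\theta_\xi\in\Theta(L)$, and set
$$
Y=\{T-\varphi_h(\theta)\}/s_n,\qquad F(\vartheta)=\mathrm E\{1_{\mathcal E}\chi(Y)\}.
$$
By (8), $Y$ converges in distribution to a standard normal variable $Y_0$, uniformly in $\vartheta$. In particular, $F(\vartheta_0)-F(0)\to0$.

Fix $a\in(0,1)$ and condition on a design in $\mathcal E$. The conditional expectation of $\chi(Y)$ is a smooth function of $(\vartheta,\xi)$. Write
$$
\partial_\vartheta=(\partial_\vartheta-a\xi^\circ\cdot\nabla_\xi)+a\xi^\circ\cdot\nabla_\xi .
$$
Along the first direction, the mean of the responses changes at rate $(1-a)\boldsymbol\mu$, and $\varphi_h(\theta)$ changes at rate $rs_n-a\varphi_h(\theta_{\xi^\circ})$. Integrate the second term by parts against $p$, which vanishes on the boundary of its support. This gives
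$$
F'(\vartheta)=\mathrm E\{1_{\mathcal E}\chi(Y)\Lambda\}-\mathrm E\Big[1_{\mathcal E}\chi'(Y)\Big\{r-\frac{a\varphi_h(\theta_{\xi^\circ})}{s_n}\Big\}\Big],
$$
where
$$
\Lambda=(1-a)\frac{\boldsymbol\mu^\top\boldsymbol\epsilon}{\sigma^2}-a\,\xi^\circ\cdot\nabla\log p(\xi).
$$
Given the design, the two terms of $\Lambda$ are independent and centered. By Lemma 5(c) and $\delta\ge c_1\sigma$,
$$
\mathrm E(1_{\mathcal E}\Lambda^2)=\mathrm E\,1_{\mathcal E}\Big\{(1-a)^2\frac{\|\boldsymbol\mu\|^2}{\sigma^2}+a^2\frac{\pi^2\|\xi^\circ\|^2}{\Delta^2}\Big\}\le(1-a)^2+C_2a^2+o(1),
$$
where $C_2$ does not depend on $a$, $\chi$ or $\tilde K$.

Apply Cauchy–Schwarz to the first term of $F'$, integrate over $[0,\vartheta_0]$, and let $n\to\infty$. We obtain
$$
0\le\{\mathrm E\chi^2(Y_0)\}^{1/2}\{(1-a)^2+C_2a^2\}^{1/2}-r\,\mathrm E\chi'(Y_0)+a/4 .
$$
Let $\chi$ approach the identity and let $r\to1$. Then $(1-a/4)^2\le(1-a)^2+C_2a^2$, which is false for small $a>0$. This contradiction proves the claim. ∎

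For Remark 2, let $(\lambda_j,\mathbf v_j)$ be the eigenpairs of $\boldsymbol\Sigma$. The vectors $\mathbf X\mathbf v_j/\sqrt{\lambda_j}$ with $j\le n$ and $\lambda_j>0$ are then independent standard Gaussian vectors. Take them as columns of $\mathbf Z$. All arguments of this subsection apply with $\boldsymbol\Xi=\mathbf Z$ and $\mathbf R=\mathbf I$.

### 5.4 Proofs of the corollaries

**Proof of Corollary 1:** The difference between $\varphi_h(\theta)$ and $\int K_h(t-t_0)a_{rs}(t)dt$ is at most $L\|\mathbf X^\top\mathbf c-\mathbf u_{rs}\|$. By Taylor's theorem, the integral equals $a_{rs}(t_0)+\frac12\mu_2h^2a_{rs}''(t_0)+O(h^3\sup|a_{rs}'''|)$. Now apply (8). ∎

**Proof of Corollary 2:** A matrix with $q\le n$ eigenvalues, all of order one, has $\Gamma\asymp q^{1-\gamma}$ and so $\delta^2\asymp L^2(q/n)^{2\alpha}$.

If this tends to zero, then $q/n\to0$ and $\|\mathbf G-\boldsymbol\Omega\|\to0$ in probability. Theorem 2(i), with $\mathbf w=\mathbf G^{-1}\mathbf u_{rs}$, applies along every sequence of Gram matrices with $\|\mathbf G-\boldsymbol\Omega\|\to0$. Along such a sequence, the ratio of the two versions of $s_n$ tends to one. Averaging over $\mathbf G$ proves sufficiency.

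For necessity, apply Theorem 2(ii) in the form of Remark 2, with $\mathbf w=\boldsymbol\Omega^{-1}\mathbf u_{rs}$. Condition (9) holds by assumption, and (C6) holds for large $n$ with $c_0=1/2$. ∎

**Proof of Corollary 3:** If $\theta\in\Theta(L)$ and $\|\theta\|_{2,\mathbf G}\le\varepsilon$, then $\int(\mathbf u^\top\theta)^2\le C\varepsilon^2/\lambda$. By (2), for every integer $k\ge0$,
$$
|\varphi(\theta)|\le C\varepsilon\sqrt{k/\lambda}+CL(1+k)^{-\alpha}.
$$
Conversely, for $k\ge1$, take a smooth bump at $t_0$ in direction $\mathbf u$, of width $1/k$ and height $cLk^{-\alpha}$. It lies in $\Theta(L)$ and satisfies $\|\theta\|_{2,\mathbf G}^2\le\lambda L^2k^{-2\alpha-1}$. Optimizing over $k$ in both bounds gives $\omega^2(\varepsilon)\asymp L^2\min\{1,\varepsilon^2/(\lambda L^2)\}^{2\alpha/(2\alpha+1)}$. Now apply Theorem 3. ∎

## References

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *The Annals of Statistics*, 50.

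Cai, T. T., Han, R. and Zhang, A. R. (2022). On the non-asymptotic concentration of heteroskedastic Wishart-type matrix. *Electronic Journal of Probability*, 27. arXiv:2008.12434.

Chen, X. and He, Y. (2018). Inference of high-dimensional linear models with time-varying coefficients. *Statistica Sinica*, 28.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21.

Dai, R. and Kolar, M. (2021). Inference for high-dimensional varying-coefficient quantile regression. *Electronic Journal of Statistics*, 15.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics*, 22.

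Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *The Annals of Statistics*, 49.

Hoeffding, W. (1951). A combinatorial central limit theorem. *The Annals of Mathematical Statistics*, 22.

Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *Journal of the Royal Statistical Society, Series B*, 79.

Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *The Annals of Statistics*, 43.

Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation*, 49.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

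Miranda, M. F., Zhu, H. and Ibrahim, J. G. (2018). TPRM: Tensor partition regression models with applications in imaging biomarker detection. *The Annals of Applied Statistics*, 12.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89.

VCTR. *Varying Coefficient Tensor Regression*. Manuscript.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. *Proceedings of the National Academy of Sciences*, 113.

Wu, Y., Fan, J. and Müller, H.-G. (2010). Varying-coefficient functional linear regression. *Bernoulli*, 16.

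Zhou, H., Li, L. and Zhu, H. (2013). Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association*, 108.
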